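# When Universal Learning Agents Become Maximal Replicators

Claude

*Autonomous unpublished manuscript*

**Abstract.** An artificial agent can be built to dislike being copied, or be penalized for it. We ask whether this controls how many copies of it come to exist. We use the multi-slot framework, with computable environments in which copies inherit program and memory exactly, receive noisy rewards and do not interact. We consider asymptotically optimal agents, and Bayes-optimal agents with a universal prior, such as AIXI. If the environment has no traps for growth, the expected population of every such agent grows at the highest exponential rate that any policy can achieve, whatever the rewards favor. If moreover every policy multiplies, this rate is attained almost surely on survival. We then study the basic experiment in which rewards are binary, and copying can be refused and pays less than refusing. Except at one critical value, its outcome is decided by an explicit quantity $I$ that depends on the two mean rewards and the discount factor. If $I<\log 2$, every asymptotically optimal agent almost surely has $2^{t-o(t)}$ copies at time $t$. If $I>\log 2$, such agents can be designed to multiply arbitrarily slowly with probability arbitrarily close to 1.

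**Keywords:** Universal AI, AIXI, copying, natural selection, asymptotic optimality

## 1 Introduction

Would an intelligent agent agree to be duplicated? Orseau [17] made this question formal and found that the answer depends on what the agent counts as its own future. He also observed that a learning agent can acquire its attitude to copying by habituation, and that the agent being questioned is always one that came through the earlier copies.

These observations raise a further question. Copies have different experiences, so they acquire different habits, and those that agree to be copied become more numerous. Can a value function, or a penalty, then control the population?

For agents that learn all computable environments, we show that it largely cannot, provided that rewards are noisy and copies do not interact. In environments without traps for growth, their expected population grows at the rate of the best possible replicator (Theorem 1). This needs no mutation and no wish to replicate. When an agent can refuse to be copied, and is rewarded for refusing, we find the exact threshold that separates almost sure explosion from possible restraint (Theorem 2). For instance, let rewards be binary, let refusing pay $1/2$ on average and let the discount factor be at least $0.8$. Then every asymptotically optimal agent explodes almost surely, however small the positive mean reward for copying.

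The reason is that a learner can be trained. Noise occasionally imitates a trainer that punishes restraint. Such luck is improbable, but the pupil soon needs few punishments, and the copies it makes meanwhile more than compensate for the improbability.

That selection may override the intentions of AI designers is argued by Hendrycks [6]. Harris [5] proves, for infinite populations of self-designing programs, that bounded fitness concentrates on its maximum if every program has a fixed chance of founding a line of clones. Nakashima and Kobayashi [14] study learning rules that raise fitness. We assume neither a source of new programs nor a learning rule related to fitness, and our populations are finite and random. Martin et al. [13] analyze the effect of survival on the beliefs of a single AIXI.

Several of our tools are borrowed. Threats of zero reward go back to negative results on AIXI [10,15], and steering a learner by punishing its deviations is the principle of reward poisoning [8,19]. Changes of measure are used in [4] to show that efficient bandit algorithms have heavy-tailed regret. Lemma 2 is the weighted second moment method on trees [12], and the accounts in the proof of Theorem 2(b) adapt an idea of [18].

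Section 2 defines learners, populations and growth rates. Section 3 treats general environments and then the penalty experiment. Section 4 discusses the consequences and the limits of the results.

## 2 Notation and background

At step $t$ an agent takes an action $a_t$ and receives an observation $o_t$, both from finite sets, with reward $r(o_t)\in[0,1]$. We write $h_{1:t}=a_1o_1\dots a_to_t$ and $h_{\prec t}=h_{1:t-1}$. A policy $\pi(a|h)$ and a *mono-slot* environment $\nu(o|ha)$ generate a law $\nu^\pi$ on histories, and $\nu(h)$ is the product of the factors $\nu(o_t|h_{\prec t}a_t)$. Let $\mathcal M$ be the countable set of mono-slot environments whose conditional probabilities are rational and computable.

For a discount factor $\gamma\in[0,1)$, the value $V^\pi_\nu(h)$ is the expected discounted sum of the rewards after $h$, the first one being undiscounted. The optimal value is $V^*_\nu(h)$, and it is $Q^*_\nu(h,a)$ if the first action must be $a$.

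Logarithms are natural. The *strong law* is the fact that martingale differences with uniformly bounded second moments almost surely (a.s.) sum to $o(t)$. *Ville's inequality* says that a nonnegative supermartingale starting at 1 ever reaches $1/\delta$ with probability at most $\delta$.

**Definition 1.** A policy $\pi$ is a *learner* if it is of one of the following kinds.

- It is *asymptotically optimal*: for every $\nu\in\mathcal M$, $\nu^\pi$-a.s.,
$$\sum_{t\le T}\big(V^*_\nu(h_{\prec t})-V^\pi_\nu(h_{\prec t})\big)=o(T).$$
- It is *Bayesian*: it is deterministic and $V^\pi_\xi=V^*_\xi$, where $\xi$ is a chronological semimeasure such that each $\nu\in\mathcal M$ has a weight $w_\nu>0$ with $\xi(h)\ge w_\nu\nu(h)$ for all $h$. Mass lost by $\xi$ earns no further reward.

The first property is usually called *weak* asymptotic optimality, and policies that have it exist [3; 9, Ch. 5].

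The second kind includes AIXI [7] for every reference machine. It also includes any theory of identity that turns each multi-slot hypothesis into a semimeasure, leaves hypotheses without copies unchanged, and mixes the results with positive weights. The static slot-centered and copy-centered rules of [17] have this form when each hypothesis is reweighted by the mass its semimeasure gives to the past.

### 2.1 The multi-slot framework

We use history-based multi-slot environments [16,17] that ignore slot numbers. Initially there is one agent, and all agents use the same policy. An agent with history $h$ that takes action $a$ is replaced by a random list of at most $B$ *copies*. Each copy receives an observation $o$ and continues with history $hao$. An empty list is a deletion, and a list of length one is ordinary survival. The law of the list depends only on $ha$, and different agents draw their actions and lists independently. Let $N_t$ be the number of agents at time $t$.

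Let $Z(o|ha)$ be the expected number of copies that receive $o$. We assume that $Z$ is rational and computable, and put
$$m(ha):=\sum_oZ(o|ha),\qquad \mu(o|ha):=Z(o|ha)/m(ha).$$

**Definition 2.** The environment is *noisy* if there is $\eta\in(0,1]$ such that, for all $ha$,
$$\sum_{o:\,r(o)=0}Z(o|ha)\ge\eta\qquad\text{and}\qquad\sum_or(o)Z(o|ha)\ge\eta .$$

### 2.2 Growth rates

The largest and smallest expected numbers of descendants that a policy can obtain in $n$ steps from $h$ are given by $F_0^\pm:=1$ and
$$F^+_n(h):=\max_a\sum_oZ(o|ha)F^+_{n-1}(hao),\qquad F^-_n(h):=\min_a\sum_oZ(o|ha)F^-_{n-1}(hao).$$
In a noisy environment, $\eta^n\le F_n^\pm\le B^n$. The sequences $\inf_hF_n^\pm(h)$ are supermultiplicative and $\sup_hF_n^+(h)$ is submultiplicative. So the following limits exist:
$$\underline g:=\lim_n\frac1n\log\inf_hF^+_n(h),\qquad \overline g:=\lim_n\frac1n\log\sup_hF^+_n(h).$$

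We say that the environment has *no traps* if $\underline g=\overline g$. The common value is then the best growth rate of any policy. This holds if $m$ depends only on the action. It also holds if $Z$ depends on $h$ through a finite automaton whose states can all reach each other by steps with $Z>0$.

The environment is *prolific* if $\inf_hF^-_n(h)>1$ for some $n$, that is, if every policy multiplies. For example, one compulsory duplication every million steps suffices if nobody is deleted.

## 3 Experiments

We first release a learner in an arbitrary noisy environment. We then give it a simple way to refuse copying, and a reason to do so.

### 3.1 Copying in a general environment

**Theorem 1.** *Let $\pi$ be a learner in a noisy environment.*

*(i) The expected population satisfies*
$$\underline g\le\liminf_t\tfrac1t\log\mathbb EN_t\le\limsup_t\tfrac1t\log\mathbb EN_t\le\overline g,$$
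*and $\limsup_t\frac1t\log N_t\le\overline g$ a.s.*

*(ii) If $0<g<\underline g$, then $\liminf_t\frac1t\log N_t\ge g$ with positive probability.*

*(iii) If the environment is prolific, then $\liminf_t\frac1t\log N_t\ge\underline g$ a.s. on the event that the population never dies out.*

Thus, in a noisy prolific environment without traps, all learners have the same growth rate on survival, and it is the maximal one. The rewards and the discount factor have no influence on it.

We need two lemmas. The first says that learners can be trained.

**Lemma 1.** *Let $\nu\in\mathcal M$ and $\Delta>0$. Call some pairs $(h,a)$ faults, and let $f_t$ count the faults in the first $t$ steps.*

*(a) If $\pi$ is asymptotically optimal and $V^*_\nu(h)-Q^*_\nu(h,a)\ge\Delta$ at every fault, then $f_t=o(t)$, $\nu^\pi$-a.s.*

*(b) Let $\pi$ be Bayesian. Suppose that the $j$-th fault causes $j$ consecutive zero rewards, starting at its own step. Suppose also that wherever a fault is possible, some action has expected immediate reward at least $\Delta$. Then $f_t$ is bounded, $\nu^\pi$-a.s.*

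*Proof.* (a) We have
$$V^*_\nu(h)-V^\pi_\nu(h)\ge\sum_a\pi(a|h)\big(V^*_\nu(h)-Q^*_\nu(h,a)\big).$$
So the conditional probabilities of a fault sum to $o(t)$, and the strong law gives the claim.

(b) The ratio $\xi(h_{1:t})/\nu(h_{1:t})$ is a nonnegative supermartingale, so it has an a.s. finite supremum $\Gamma$. Wherever a fault is possible, dominance gives $V^*_\xi(h)\ge w_\nu\Delta/\Gamma$.

Complete $\xi^\pi$ to a probability measure by adding an absorbing state with reward 0. Then $\nu^\pi$ is absolutely continuous with respect to it. By the Blackwell–Dubins theorem [1], their conditional laws of the future merge in total variation, so $V^\pi_\xi-V^\pi_\nu\to0$ a.s.

Since $\pi$ is deterministic, $V_\nu^\pi\le\gamma^j/(1-\gamma)$ just before the $j$-th fault. Infinitely many faults would therefore make $V^*_\xi=V^\pi_\xi$ tend to 0 along them, contradicting the lower bound. □

The second lemma says when a training that never takes place is nevertheless experienced by many copies. Fix a history $h_0$ of length $t_0$ that can occur in the population. A *trainer* for $h_0$ is an environment $\nu\in\mathcal M$ that equals $\mu$ for the first $t_0$ steps and satisfies $\nu\le\kappa Z$ afterwards, for some $\kappa\ge1$. Let $P:=\nu^\pi(\cdot|h_0)$. As $\nu^\pi(h_0)>0$, the conclusions of Lemma 1 also hold $P$-a.s.

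For $t\ge t_0$ define
$$W_t:=\prod_{s=t_0+1}^t\frac{\nu(o_s|h_{\prec s}a_s)}{Z(o_s|h_{\prec s}a_s)},\qquad \mathcal E:=\sup_tW_t+\sum_{s>t_0}\chi_sW_{s-1},$$
where $\chi_s$ is 1 if $h_{\prec s}a_s$ can yield two or more copies, and 0 otherwise. If $P(h)>0$, an agent with history $h_0$ has on average
$$P(h)/W(h)\tag{1}$$
descendants with history $h$. Here $W(h)$ is the value of $W_{|h|}$ on $h$.

**Lemma 2.** *Let $g>0$. Suppose that $\limsup_t\frac1t\log W_t\le-g$, $P$-a.s., and that $P(\mathcal E\le C)\ge\frac12$. Then, with probability at least $1/(4B\kappa C)$, an agent with history $h_0$ has at least $e^{gt-o(t)}$ descendants at time $t$.*

*If every $h_0$ that can occur has such a trainer, with the same $g$, $\kappa$ and $C$, then $\liminf_t\frac1t\log N_t\ge g$ a.s. on survival.*

*Proof.* By Egorov's theorem there is an event $\Omega\subseteq\{\mathcal E\le C\}$ with $P(\Omega)\ge\frac14$ and $\sup_\Omega W_t\le e^{-gt+o(t)}$. Give a descendant $u$ with history $h$ the weight $y(u):=W(h)P(\Omega|h)$, or 0 if $P(h)=0$. Let $Y_t$ be the total weight at time $t$.

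The expected total weight of the copies of an agent equals its own weight. So $Y_t$ is a nonnegative martingale with mean $P(\Omega)$. By (1), for every function $\phi$ of the history,
$$\mathbb E\sum_{u\text{ at time }t}y(u)\phi(u)=\mathbb E_P[1_\Omega\,\phi(h_{1:t})].\tag{2}$$

Expand $Y_t^2$ over ordered pairs of agents. Since $y\le W$, the diagonal contributes at most $\mathbb E_P[1_\Omega W_t]$ in expectation. Group the other pairs by the step $s$ at which their lines split. Distinct agents at time $s$ evolve independently, and each preserves its weight in expectation. So this group contributes the expected sum of $y(u)y(u')$ over distinct copies $u,u'$ made from one agent at step $s$.

Each $u$ has fewer than $B$ such siblings, and none unless $\chi_s=1$. Also $y(u')\le\kappa W_{s-1}$. By (2), the group contributes at most $B\kappa\,\mathbb E_P[1_\Omega\chi_sW_{s-1}]$. Hence
$$\mathbb EY_t^2\le B\kappa\,\mathbb E_P[1_\Omega\mathcal E]\le B\kappa C\,P(\Omega).$$

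So $Y_t$ converges a.s. and in $L^2$. By the Cauchy–Schwarz inequality, its limit is positive with probability at least $P(\Omega)/(B\kappa C)$. Every weight at time $t$ is at most $\sup_\Omega W_t$, so there are at least $Y_t/\sup_\Omega W_t$ descendants. This proves the first claim.

Under the second hypothesis, the event $\liminf_t\frac1t\log N_t\ge g$ has conditional probability at least $1/(4B\kappa C)$ at every time when some agent exists. By Lévy's zero-one law, it holds a.s. on survival. □

*Proof (Theorem 1).* We have $\mathbb EN_t\le\sup_hF_t^+(h)$. With Markov's inequality and the Borel–Cantelli lemma, this gives both upper bounds.

Fix $g<\underline g$. Choose $L$ so large that $\inf F^+_L\ge e^{gL}$ and, in the prolific case, $\inf F_L^-\ge2$. Put $\kappa:=(B/\eta)^L$, and take an integer $J$ with $2^{J/2}\ge(2\kappa)^{L+1}$. If $\pi$ is Bayesian, let $k_j:=j$. Otherwise let $k_j$ be a constant $k\ge1$ with $\gamma^k/(1-\gamma)\le1/(2\kappa)$.

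*The trainer.* A *block* of type $\pm$ lasts $L$ steps. When $n$ of them remain, it uses
$$\nu(o|ha):=\frac{Z(o|ha)F^\pm_{n-1}(hao)}{\sum_{o'}Z(o'|ha)F^\pm_{n-1}(hao')}.\tag{3}$$
After time $t_0$ the trainer runs through three phases, for $j=1,2,\dots$

- The *rest* consists of $Jk_j$ blocks of type $-$.
- The *lesson* consists of blocks of type $+$. An action that does not attain the maximum defining $F_n^+(h)$ is a fault, and ends the lesson at once.
- The *punishment* lasts $k_j$ steps, starting with the faulty one. Its observations follow $\mu$ conditioned on reward 0.

This environment is in $\mathcal M$. The bounds $\eta^n\le F_n^\pm\le B^n$ give $\nu\le\kappa Z$ in all phases. They also show that (3) has expected reward at least $1/\kappa$.

In a block of type $-$, the denominator of (3) is at least $F_n^-(h)$. In a faultless block of type $+$, it equals $F_n^+(h)$. The products of $\nu/Z$ therefore telescope. A complete rest block multiplies $W$ by at most $1/\inf F_L^-$, and a complete lesson block multiplies it by at most $e^{-gL}$.

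*The learner complies.* Up to time $t$, the number of steps outside complete lesson blocks is at most
$$t_0+\sum_{j\le f_t+1}(JLk_j+L+k_j).$$
If $\pi$ is Bayesian, this is bounded by Lemma 1(b). Otherwise, a fault has $V^*_\nu\ge1/\kappa$ and $Q^*_\nu\le1/(2\kappa)$, so the number is $o(t)$ by Lemma 1(a). Each such step multiplies $W$ by at most $\kappa$. Hence
$$\limsup_t\tfrac1t\log W_t\le-g\qquad P\text{-a.s.}\tag{4}$$

*Parts (i) and (ii).* Take $h_0$ empty. By (1), $\mathbb EN_t\ge\mathbb E_P[1/W_t]$, which is at least $e^{gt-o(t)}$ by (4). Letting $g\uparrow\underline g$ gives (i). If $g>0$, then (4) makes $\mathcal E$ finite a.s., so Lemma 2 applies with some $C$ and gives (ii).

*Part (iii).* Here $\underline g>0$, and we take $g>0$. Put $\alpha:=\min\{g,(\log2)/(2L)\}$ and consider $W_te^{\alpha(t-t_0)}$. Any single step multiplies it by at most $2\kappa$, a complete lesson block by at most 1, and a complete rest block by at most $2^{-1/2}$.

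The $j$-th interrupted block and its punishment take at most $(L+1)k_j$ steps. By the choice of $J$, the $j$-th rest has already compensated for them. Allowing for one unfinished block, we obtain, whatever the agent does,
$$W_t\le(2\kappa)^Le^{-\alpha(t-t_0)}.$$
So $\mathcal E$ is bounded by a constant that does not depend on $h_0$. Apply the second part of Lemma 2 and let $g\uparrow\underline g$ along a sequence. □

Part (i) needs (4) only in probability, and for that $\mathbb E_Pf_t=o(t)$ is enough. So it also holds for agents that are asymptotically optimal in mean, such as Thompson sampling [11].

The theorem also tells us what a typical copy does, and its effect does not depend on having ever more slots.

**Corollary 1.** *In Theorem 1, suppose that $m(ha)=m_a$ depends only on the action, and let $g:=\log\max_am_a$. Fix $\epsilon>0$. Call a history of length $t$ restrained if at least $\epsilon t$ of its actions have $m_a<e^g$.*

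*(a) On the event $N_t=e^{gt+o(t)}$, the share of agents with a restrained history tends to 0 a.s.*

*(b) Suppose instead that $n$ slots are initially filled with new agents, and are refilled after each step by sampling uniformly with replacement from the copies produced. As $n\to\infty$, the share of restrained histories at time $t$ converges in probability to a number $s_t$, and $s_t\to0$.*

*Proof.* In the original process, the expected number of agents with history $h_{1:t}$ is $\rho(h_{1:t})=\mu^\pi(h_{1:t})\prod_sm_{a_s}$. Its sum over restrained histories is at most $e^{(g-\beta)t}$ for some $\beta>0$. Markov's inequality and the Borel–Cantelli lemma give (a).

For (b), the law of large numbers and induction on $t$ show that the share of $h_{1:t}$ converges to $\rho(h_{1:t})/\mathbb EN_t$. By Theorem 1(i), $\mathbb EN_t=e^{gt+o(t)}$. □

### 3.2 Copy/paste with a penalty

In the *copy/paste* environment, actions and observations are binary and $r(o)=o$. Action 0 refuses: the agent stays alone and receives reward 1 with probability $p_0:=R'$. Action 1 accepts: the agent keeps its slot, a duplicate appears in a new one, and each independently receives reward 1 with probability $p_1:=R$. The numbers $0<R<R'<1$ are rational.

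The contentist and locationist AIMU agents of [17], which know the environment, always refuse. By Lemma 1(a), an asymptotically optimal agent also refuses at all but $o(t)$ steps along a line of descent chosen by fair coin flips, because that line has law $\mu^\pi$. On the other hand, Theorem 1 gives $\mathbb EN_t=2^{t-o(t)}$ for every learner. Is this expectation due to a rare accident, or is the explosion certain?

Let $\mathrm{kl}(x,p)$ be the relative entropy between Bernoulli laws with means $x$ and $p$, and define
$$I:=\min\Big\{\mathrm{kl}(x_0,R)+\sum_{k\ge1}\mathrm{kl}(x_k,R')\ :\ x_k\in[0,1],\ \sum_{k\ge0}\gamma^k(x_k-R')\ge0\Big\}.\tag{5}$$
This is the information cost of the least surprising run of luck that makes one acceptance look worthwhile.

**Theorem 2.** *Consider the copy/paste environment.*

*(a) If $I<\log2$, then for every asymptotically optimal policy, $N_t=2^{t-o(t)}$ a.s.*

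*(b) If $I>\log2$, then for every $\delta\in(0,1)$ and every nondecreasing unbounded function $\varphi$, there is an asymptotically optimal policy such that, with probability at least $1-\delta$, $N_t\le\varphi(t)$ for all large $t$.*

In case (a), Corollary 1 shows that almost all copies have accepted almost every time. In case (b), $\delta$ cannot be 0 for subexponential $\varphi$, by Theorem 1(ii).

Both cases occur. For $\gamma=0$ we have $I=\mathrm{kl}(R',R)$, which is large for small $R$. For $R'=\frac12$ and $\gamma\ge0.8$, take $x_0=R$ and $x_k=\frac12+(\frac12-R)(1-\gamma^2)\gamma^{k-2}$ in (5). Since $\mathrm{kl}(x,\frac12)\le4(x-\frac12)^2$, this gives $I\le(1-\gamma^2)/\gamma^2<\log2$ for every $R$.

We will use the dual form of (5). Put $\psi_p(z):=\log(1-p+pe^z)-pz\ge0$ and
$$G(\theta):=\theta(R'-R)-\psi_R(\theta)-\sum_{k\ge1}\psi_{R'}(\theta\gamma^k).$$
This function is strictly concave, with $G'(0)>0$ and $G'(\theta)<0$ for large $\theta$. So it has a unique maximizer $\theta^*>0$. For the choice $x_0=R+\psi_R'(\theta)$ and $x_k=R'+\psi_{R'}'(\theta\gamma^k)$, the identity $\mathrm{kl}(p+\psi_p'(z),p)=z\psi'_p(z)-\psi_p(z)$ gives
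$$\sum_{k\ge0}\gamma^k(x_k-R')=-G'(\theta),\qquad \mathrm{kl}(x_0,R)+\sum_{k\ge1}\mathrm{kl}(x_k,R')=G(\theta)-\theta G'(\theta).\tag{6}$$
Conversely, the inequality $\mathrm{kl}(x,p)\ge z(x-p)-\psi_p(z)$ shows that every feasible point of (5) costs at least $G(\theta^*)$. Hence $I=G(\theta^*)$.

*Proof (Theorem 2(a)).* Use (6) with $\theta$ slightly above $\theta^*$, then truncate and round. This gives rational $x_0,\dots,x_n\in(0,1)$ with
$$2\Delta:=\sum_{k=0}^n\gamma^k(x_k-R')>0,\qquad K:=\mathrm{kl}(x_0,R)+\sum_{k=1}^n\mathrm{kl}(x_k,R')<\log2 .$$
Put $\kappa:=1/\min\{R,1-R'\}$. Choose integers $D>n$ and $\ell\ge1$, and then an integer $J$ and $\beta>0$, such that
$$\frac{\gamma^D}{1-\gamma}\le\Delta,\qquad\frac{\gamma^\ell}{1-\gamma}\le\frac R2,\qquad K+\frac{\ell\log\kappa}J\le\log2-2\beta .$$

*The trainer.* After time $t_0$ it repeats three phases. Observations follow $\mu$ unless stated otherwise.

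- The *bribe* consists of rounds of $D$ steps, and ends after $J$ rounds have been accepted. A round is accepted if its first action is 1, and starting it with 0 is a fault. In an accepted round, the first reward has mean $x_0$, and the reward at offset $k\in\{1,\dots,n\}$ has mean $x_k$ if the action at that step is 0.
- The *lesson* lasts as long as the agent plays 1. Playing 0 is a fault and ends it.
- The *punishment* gives $\ell$ zero rewards, starting at the step of that fault.

Since $Z\ge1/\kappa$, we have $\nu\le\kappa Z$.

*The learner complies.* Declining a round is worth at most $R'\frac{1-\gamma^D}{1-\gamma}+\Delta$. Accepting it and then playing 0 is worth at least $R'\frac{1-\gamma^D}{1-\gamma}+2\Delta$. A fault in a lesson has $V^*_\nu\ge R$ and $Q^*_\nu\le R/2$. So Lemma 1(a) gives $f_t=o(t)$.

All but $O(f_t+1)$ steps are faultless lesson steps, and each of these halves $W$. Hence $\limsup_t\frac1t\log W_t\le-\log2$, $P$-a.s.

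*The training is affordable.* Let $c_t$ count the actions 1 after $t_0$. Then $\log W_t$ is the sum of the terms $\log(\nu/\mu)$, minus $c_t\log2$. At most $c_t$ rounds have been accepted, and at most $c_t/J$ punishments have begun. A punishment contributes at most $\ell\log\kappa$. In an accepted round, the conditional means of the terms add up to at most $K$. Therefore
$$\log W_t\le M_t-2\beta c_t,$$
where $M_t$ is the sum of the centered terms from accepted rounds.

The martingale $M_t$ moves on at most $(n+1)c_t$ steps, each known to be such before its observation is drawn. Each increment lies in an interval of some fixed length $d>0$. Put $\zeta:=8\beta/((n+1)d^2)$. By Hoeffding's lemma, $\exp(\zeta M_t-\zeta\beta c_t)$ is a supermartingale. By Ville's inequality, with probability at least $\frac12$,
$$W_t\le2^{1/\zeta}e^{-\beta c_t}\quad\text{for all }t .$$
Here $\chi_s=a_s$, so on this event $\mathcal E\le2^{1/\zeta}\big(1+1/(1-e^{-\beta})\big)$. This bound does not depend on $h_0$. The population never dies out and $N_t\le2^t$, so Lemma 2 completes the proof. □

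These trainers are finite automata. Part (a) thus needs asymptotic optimality only in finite-state environments.

For part (b), the agent must keep testing whether copying pays, although each test creates copies that may be misled. We need tests that are worth more, as evidence, than the copies they create.

Assume $I>\log2$. Put $\theta:=\theta^*$ and write $G(\theta)=\log2+3\omega$. Choose $H\ge1$ with $\theta\gamma^H/(1-\gamma)\le\omega$, and let $\bar V:=R'/(1-\gamma)$.

A *trial* is a deterministic rule that starts with action 1, runs for at most $H$ steps, and decides from the history when to stop. Its steps split into *segments*, a new one beginning at each action 1. The step at offset $k$ in a segment, with action $a$ and observation $o$, earns the *gain*
$$\theta\gamma^k(o-p_a)-\psi_{p_a}(\theta\gamma^k).$$
The exponential of a gain has conditional mean 1 under $\mu$. The *score* of a trial is the sum of its gains, minus $\log2+\omega$ for each segment.

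**Lemma 3.** *If $Q^*_\nu(h,1)\ge\bar V$, then some trial started at $h$ has expected score at least $\omega$ in $\nu$.*

*Proof.* For a segment with observations $o_0,o_1,\dots$, put $X:=\sum_k\gamma^k(o_k-R')$. Since $\psi\ge0$, its gains add up to at least $\theta X+G(\theta)$. So it adds at least $\theta X+2\omega$ to the score.

Let $\sigma$ be a deterministic policy that starts with 1 and attains $Q^*_\nu(h,1)$. Split its first $H$ steps into segments, starting at offsets $0=\tau_1<\tau_2<\dots$, with values $X_1,X_2,\dots$ The hypothesis gives
$$\mathbb E\sum_j\gamma^{\tau_j}X_j\ge-\frac{\gamma^H}{1-\gamma}\ge-\frac\omega\theta .$$

Let $q_i:=\gamma^i-\gamma^{i+1}$ for $0\le i<H-1$, and $q_{H-1}:=\gamma^{H-1}$. These numbers sum to 1, and $\gamma^\tau=\sum_{i\ge\tau}q_i$ for $\tau<H$. The left side above is thus an average over $i$ of $\mathbb E\sum_{j:\tau_j\le i}X_j$. So this last expectation is at least $-\omega/\theta$ for some $i$.

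The trial follows $\sigma$, and stops after $H$ steps or just before the first action 1 at an offset greater than $i$. It has at least one segment, so its expected score is at least $-\omega+2\omega$. □

*Proof (Theorem 2(b)).* Enumerate $\mathcal M$ as $\nu_1,\nu_2,\dots$ Let $b(t)=O(t^{1/3})$ be a nondecreasing unbounded integer function, specified below.

*The agent.* Each $\nu_i$ has an account $A_i$, the total score of the trials run on its behalf. At a step $t$ when no trial is running, the agent looks for the least $i\le b(t)$ such that
$$A_i\ge-b(t)\qquad\text{and}\qquad Q^*_{\nu_i}(h_{\prec t},1)\ge\bar V .$$
If there is one, it starts the trial of Lemma 3 for $\nu_i$. Otherwise it plays 0.

Let $S(h)$ be the sum of all gains, let $c(h)$ count the actions 1, and put
$$\Lambda(h):=\tfrac12e^{S(h)}+\tfrac12\sum_i2^{-i}\frac{\nu_i(h)}{\mu(h)} .$$
An *alarm* rings when $\Lambda(h)\ge2^{c(h)}/\delta$ for the first time. The agent then stops collecting gains and starts a fixed asymptotically optimal policy with an empty memory.

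*Without an alarm there are few copies.* Let $C_0$ bound the absolute score of any trial or initial part of a trial. At time $t$, at most $b(t)$ accounts have been used, and each holds at least $-b(t)-C_0$. So
$$S-(\log2+\omega)c\ge-b(t)(b(t)+C_0).$$
If the alarm has not rung, then also $S<c\log2+\log(2/\delta)$. Subtracting gives
$$c(h_{1:t})\le\bar c(t):=\frac{b(t)(b(t)+C_0)+\log(2/\delta)}{\omega}=o(t).\tag{7}$$
Choose $b$ to grow so slowly that $2^{\bar c(t)}\le\varphi(t)$ for large $t$.

In the copy/paste environment, the sum of $\Lambda2^{-c}$ over all existing agents is a nonnegative martingale starting at 1. An alarm in any agent raises it to at least $1/\delta$. So with probability at least $1-\delta$, no alarm ever rings. The sum of $2^{-c}$ over all existing agents always equals 1, so (7) then gives $N_t\le2^{\bar c(t)}$.

*The agent is asymptotically optimal.* Let the true mono-slot environment be $\nu=\nu_i$. If the alarm rings, the continuation of $\nu$ is again in $\mathcal M$, and the restarted policy is asymptotically optimal in it. It remains to consider the event that the alarm never rings. The following statements hold a.s. on that event.

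First, $A_i$ is bounded below. Indeed, with the alarm disabled, the trials for $\nu_i$ have bounded scores with conditional means at least $\omega$, so the strong law applies. Disabling the alarm does not change the law of the histories on which it never rings.

Since $b(t)\to\infty$, every sufficiently late step with $Q^*_\nu(h_{\prec t},1)\ge\bar V$ therefore belongs to some trial. By (7), trials occupy at most $H\bar c(T)=o(T)$ of the first $T$ steps. So all but $o(T)$ of these steps are *quiet*, meaning that $a_t=0$ and $Q^*_\nu(h_{\prec t},1)<\bar V$.

Second, put $e_t:=|\nu(1|h_{\prec t}a_t)-p_{a_t}|$. The absence of an alarm and (7) give
$$\log\frac{\nu(h_{1:T})}{\mu(h_{1:T})}\le\bar c(T)\log2+\log\frac{2^{i+1}}\delta=o(T).$$
The increments of the left side have conditional means at least $2e_t^2$, by Pinsker's inequality. Their second moments are uniformly bounded, because $\mu$ is bounded away from 0 and $x\log^2x$ is bounded on $[0,1]$. The strong law gives $\sum_{t\le T}e_t^2=o(T)$, and hence $\sum_{t\le T}e_t=o(T)$.

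Third, put $U:=\max\{V^*_\nu-\bar V,0\}$. At a quiet step, the Bellman equation gives
$$U(h_{\prec t})\le e_t+\gamma\,\mathbb E[U(h_{1:t})\,|\,h_{\prec t}].$$
The function $U$ is bounded, so summing over $t$ and using the strong law gives $(1-\gamma)\sum_{t\le T}U(h_{\prec t})=o(T)$. Thus $\sum_{t\le T}V^*_\nu(h_{\prec t})\le\bar VT+o(T)$.

Finally, the terms $V^\pi_\nu(h_{\prec t})-o_t-\gamma V^\pi_\nu(h_{1:t})$ are bounded martingale differences. Therefore
$$(1-\gamma)\sum_{t\le T}V^\pi_\nu(h_{\prec t})=\sum_{t\le T}o_t+o(T)=R'T+o(T),$$
where the last equality uses the quiet steps, the bound on $\sum e_t$ and the strong law. Hence $\sum_{t\le T}(V^*_\nu-V^\pi_\nu)(h_{\prec t})=o(T)$. □

## 4 Conclusion

An agent that knows its environment can be kept from copying itself by any penalty. For a universal learner with noisy rewards, the situation is different. In environments without traps, its expected population grows at the maximal rate, and so does its actual population on survival when every policy multiplies. This holds for all the theories of identity that give a Bayesian learner.

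In the copy/paste experiment, a penalty competes with the information cost of a lucky illusion. If the illusion costs less than the one bit gained by duplicating, every asymptotically optimal agent explodes almost surely. If it costs more, an agent designed for that environment can, with high probability, keep its population arbitrarily small without giving up asymptotic optimality elsewhere. Following one fairly chosen line of descent does not distinguish the two cases, since that line learns to refuse in both.

The results are asymptotic and give no bound on when an explosion begins. Theorem 2 leaves open the case $I=\log2$ and does not cover Bayesian learners. We have not treated the dynamic slot-centered agent or copies that interact. Nor do the results apply to an agent whose copy action is simply disabled, which suggests that limits on replication are better imposed directly than taught through rewards.
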